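\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}
\newcommand\I{\mathbf{I}}
\newcommand\E{\mathbf{E}}
\newcommand\ch{\mathcal{H}}
\newcommand\rad{\mathrm{rad}}
\newcommand\lea{<^+}
\newcommand\gea{>^+}
\newcommand\lel{<^{\log}}
\newcommand\ceil[1]{\lceil#1\rceil}
\newcommand\floor[1]{\lfloor#1\rfloor}
\newcommand\step[2]{\par\medskip\noindent\textbf{(#1).} \textit{#2}\par\smallskip\noindent\ignorespaces}

\title{On the Radius of Bunches of Strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $(k,l)$ bunch is a set of about $2^k$ strings, each of Kolmogorov complexity at most $l$ given any other. Its radius is the least $r$ such that some member has complexity at most $r$ given each member. Let $z=l-k$, and let $h$ be the mutual information of the bunch with the halting sequence. Epstein proved that the radius is at most $2z+h$, up to a logarithmic term. For $k,z\geq1$ we improve this to
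$$z+h+\max\{0,\ \min\{z,\ \log k-z,\ \tfrac12(\log k-h)\}\}+O(\log(z+h+1)).$$
Thus the factor 2 disappears as soon as $z$ or $h$ reaches $\log k$. We also show that the new bound is attained, to within $O(\log(z+h+\log k))$, for all powers of two $k\geq4$, all $z\geq 1$ and all $h\leq k$.
\end{abstract}

\section{Introduction}

Romashchenko \cite{Rom03} introduced bunches in his study of common information. We use them in the form given by Epstein \cite{Eps19}. For integers $l>k$, a $(k,l)$ \emph{bunch} is a finite set of strings $X$ such that
\begin{enumerate}
\item $\ceil{\log|X|}=k$,
\item $\K(x|y)\leq l$ for all $x,y\in X$.
\end{enumerate}
Here $\K$ is prefix complexity. So $l$ bounds the diameter of $X$. The \emph{radius} of $X$ is
$$\rad(X)=\min_{x\in X}\max_{y\in X}\K(x|y).$$
Epstein showed that when $l$ is close to $k$, the radius is far smaller than $l$, unless $X$ has high mutual information $\I(X:\ch)$ with the halting sequence $\ch$.

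\medskip
\noindent\textbf{Theorem 3 of \cite{Eps19}.} \textit{Every $(k,l)$ bunch $X$ has $\rad(X)\lel 2(l-k)+\I(X:\ch)$.}
\medskip

In the same paper, the corresponding bound with an average over $y$ in place of the maximum has $l-k$ in place of $2(l-k)$. We determine how much of the second copy of $l-k$ is needed. The answer depends on the size of the bunch. Let
$$\eta(k,z,h)=\max\Big\{0,\ \min\Big\{z,\ \log k-z,\ \frac{\log k-h}{2}\Big\}\Big\}.$$

\noindent\textbf{Theorem.} \textit{Let $X$ be a $(k,l)$ bunch with $k\geq1$, and let $z=l-k$ and $h=\max\{\I(X:\ch),0\}$. Then $\rad(X)\leq z+h+\eta(k,z,h)+O(\log(z+h+1))$.}
\medskip

Since $\eta\leq z$, this contains Epstein's theorem, with the same order of error. The main term has four ranges, of which the second is empty when $h>z$.
\begin{center}
\renewcommand\arraystretch{1.25}
\begin{tabular}{c|c}
Range & $z+h+\eta(k,z,h)$\\ \hline
$\log k\leq\max\{z,h\}$ & $z+h$\\
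$z\leq\log k\leq 2z-h$ & $h+\log k$\\
$\max\{h,2z-h\}\leq\log k\leq 2z+h$ & $z+\frac12(h+\log k)$\\
$2z+h\leq\log k$ & $2z+h$
\end{tabular}
\end{center}
For example, every $(k,l)$ bunch with $l-k\geq\log k$ satisfies
$$\rad(X)\lel l-k+\I(X:\ch).$$
Since $\min\{z,\log k-z\}\leq\frac12\log k$, every $(k,l)$ bunch with $k\geq 1$ satisfies
\begin{equation}\label{eq:half}
\rad(X)\lel l-k+\I(X:\ch)+\tfrac12\log k.
\end{equation}

Our second theorem shows that the bound is sharp in all four ranges, provided that $h\leq k$ and that the number $k$ has little information with $\ch$. For $h>k$, the trivial bound $\rad(X)\leq l=z+k$ is better.

\medskip
\noindent\textbf{Theorem.} \textit{For all integers $k\geq3$, $z\geq1$ and $0\leq h\leq k$, there is a $(k,k+z+O(1))$ bunch $X$ with $\I(X:\ch)\leq h+\I(k:\ch)+O(\log(z+h+1))$ and $\rad(X)\geq z+h+\eta(k,z,h)-\log z-11$.}
\medskip

If $k$ is a power of two, then $\I(k:\ch)\leq\K(k)=O(\log\log k)$, so the two theorems agree to within $O(\log(z+h+\log k))$. The choice $k=2^{2z+h}$ gives bunches of radius $2z+h-O(\log(z+1))$. So the factor 2 cannot be lowered in a bound that does not involve $k$. The same choice with $h=0$ shows that the coefficient $\frac12$ in (\ref{eq:half}) cannot be lowered.

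\section{Related Work}

Romashchenko \cite{Rom03,Rom22} proved that dense bunches have cores. In the version of \cite{Rom22}, stated for plain complexity, a set of at least $2^k$ strings of diameter at most $l$ has a core of complexity $O(l-k+\log l)$ given any member, and each member has complexity at most $l+O(l-k+\log l)$ given the core. No halting term appears, but the core need not belong to the set. For a member of the set, the best earlier bound that we know is Epstein's. It is a conditional counterpart of the theorem of Epstein and Levin \cite{EL11,Lev16} that sets of large algorithmic probability and low information with $\ch$ have simple members.

Several ideas in our proofs come from earlier work. A game was used to prove the Epstein--Levin theorem in \cite{MSV12}. Epstein \cite{Eps19} finds centers by random sampling at all scales $k$ at once. He then reaches the exceptional members of a bunch by counting paths of length two, an argument that also appears as Lemma 1 of \cite{Rom22}. We use both devices. The averaging in Lemma \ref{lem:builder} is an instance of Levin's conservation of information \cite{Lev84}. The count of disjoint tuples in Lemma \ref{lem:prune} is the deletion method of R\"odl and Ruci\'nski \cite{RR95} and Janson and Ruci\'nski \cite{JR04}. Exponential potentials, and adversaries that repeatedly regroup the most loaded objects, are standard in online load balancing \cite{AAFPW97,ANR95}. Beyond textbook facts, all that we need is proved below.

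\section{Conventions}

\subsection{Sets and Measures}
Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. For a finite nonempty set $X$, we write $\#X=\ceil{\log|X|}$. Finite objects are identified with strings by a fixed computable encoding $\langle\cdot\rangle$. A semimeasure is a nonnegative function on strings with sum at most 1. A probability measure is \emph{elementary} if it has finite support and rational values.

\subsection{Big O Notation}
Hidden constants depend only on the universal machine. The relations $f\lea g$, $f\gea g$ and $f\lel g$ mean $f\leq g+O(1)$, $f\geq g-O(1)$ and $f\leq g+O(\log(|g|+2))$.

\subsection{Properties of Complexity}
We write $\I(x:\ch)=\K(x)-\K(x|\ch)$. We use the following standard facts \cite{LV08}. For each $y$ we have $\sum_x2^{-\K(x|y)}\leq1$, so for an integer $t$ fewer than $2^t$ strings $x$ have $\K(x|y)<t$. The coding theorem says that a lower semicomputable semimeasure $P$ satisfies $P(x)=O(2^{-\K(x)})$, and it also holds relative to $\ch$. If a fixed algorithm, given $y$ and $\pi$, computes a number $T$ and enumerates at most $T$ strings, then each of these strings $x$ has $\K(x|y)\lea\log T+\K(\pi)$.

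\section{The List Game}

Both theorems reduce to one game. A \emph{token} is a pair $(x,k)$ of a string and a positive integer. Its \emph{weight} is $\mu(x,k)=2^{1-k}$, and the weight of a set of tokens is the sum of the weights of its members. For a finite set $X$ with $\#X\geq1$, let $\hat X=X\times\{\#X\}$. Then
\begin{equation}\label{eq:hat}
1<\mu(\hat X)\leq2.
\end{equation}

\begin{dff}[List Game]
The game $\Gamma(B,M,\kappa)$ is played by Builder and Server for at most $M$ rounds. The value $\kappa=\infty$ is allowed. Each string $y$ has a \emph{list} of strings, which is initially empty. A \emph{center} of a set $X$ is a member of $X$ that is in the list of every $y\in X$.

In round $i$, Builder chooses an elementary probability measure $Q_i$ on finite sets $X$ with $1\leq\#X\leq\kappa$. The sets in its support are \emph{announced}. Let $N_i(y)$ be the union of $\hat X$ over all sets $X\ni y$ announced in rounds $1,\dots,i$, with $N_0(y)=\emptyset$. Builder must respect the \emph{budget} $\mu(N_i(y))\leq B$ for all $y$. Server then adds finitely many entries to the lists. He \emph{completes} the round if the sets that have a center have $Q_i$-measure at least $1/2$. Play continues only after a completed round.
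\end{dff}

Neighborhoods are symmetric, in that $(x,k)\in N_i(y)$ iff $(y,k)\in N_i(x)$. Server's aim is to keep all lists short. The first lemma turns a strategy for Server into an upper bound on the radius.

\begin{lmm}\label{lem:server}
Suppose that a fixed algorithm, given $\pi=\langle z,j,\kappa\rangle$, computes a number $T$ and a strategy for Server in $\Gamma(2^{z+2},2^{j+1},\kappa)$ that completes every round and keeps every list of size at most $T$. Then every $(k,k+z)$ bunch $X$ with $1\leq k\leq\kappa$ satisfies
$$\rad(X)\lea\log T+\K(\pi)\qquad\text{or}\qquad\I(X:\ch)\gea j-\K(\pi).$$
\end{lmm}

\begin{proof}
Call a set \emph{admissible} if it is a $(k,k+z)$ bunch for some $k$ with $1\leq k\leq\kappa$. Builder enumerates the admissible sets $X$ and approximates the numbers $2^{-\K(X)}$ from below. Whenever she finds finitely many admissible sets without centers whose approximations sum to more than $2^{-j}$, she normalizes these approximations and plays the resulting measure. Server answers by his strategy. Builder respects the budget, since
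$$\mu(N_i(y))\leq\sum_x\ \sum_{k\geq\K(x|y)-z}2^{1-k}\leq\sum_x2^{z+2-\K(x|y)}\leq2^{z+2}.$$
In each round, the sets that get a center for the first time have $\sum2^{-\K(X)}>2^{-j-1}$. So fewer than $2^{j+1}$ rounds are played. The play is computable from $\pi$. Hence a set that gets a center satisfies the first inequality.

After the last round Builder searches forever. So the admissible sets that never get a center have $\sum2^{-\K(X)}\leq2^{-j}$. The function equal to $2^{j-\K(X)}$ on these sets, and to $0$ elsewhere, is therefore a semimeasure. It is computable from $\pi$ and $\ch$. Thus these sets have $\K(X|\ch)\lea\K(X)-j+\K(\pi)$, which is the second inequality.
\end{proof}

The second lemma turns a strategy for Builder into a bunch of large radius.

\begin{lmm}\label{lem:builder}
Suppose that a fixed algorithm, given $\pi=\langle k,z,h\rangle$ from a decidable set, computes an integer $t$ and a strategy for Builder in $\Gamma(2^{z+2},2^h,k)$ with the following properties. It announces only sets with $\#X=k$, and Server cannot complete all $2^h$ rounds while keeping every list of size less than $2^t$. Then for each such $\pi$ there is a $(k,k+z+O(1))$ bunch $X$ with
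$$\rad(X)\geq t\qquad\text{and}\qquad\I(X:\ch)\lea h+\I(\pi:\ch).$$
\end{lmm}

\begin{proof}
Rename each string $x$ of the game as $\langle\pi,x\rangle$, so that every string in play determines $\pi$. Let Server enumerate the pairs of such strings with $\K(x|y)<t$, adding $x$ to the list of $y$, and ending his move as soon as the round is completed. His lists have size less than $2^t$. So some round, with measure $Q$, is never completed. The sets with $\rad(X)\geq t$ then have $Q$-measure more than $1/2$.

The play is computable from $\pi$. By the budget, the announced sets containing a string $y$ cover at most $2^{k+z+1}$ strings, and these can be enumerated from $y$. So every announced set is a $(k,k+z+O(1))$ bunch.

Write $Q_{\pi,i}$ for the measures played with parameter $\pi$. The sum of $2^{-\K(\pi)-h}Q_{\pi,i}$ over all $\pi=\langle k,z,h\rangle$ and $i$ is a lower semicomputable semimeasure. Hence $Q(X)2^{\K(X)}=O(2^{h+\K(\pi)})$. Next, let $P(\pi)$ be the sum of $2^{-\K(X|\ch)}$ over all sets announced with parameter $\pi$. Each set counts for only one $\pi$, so $P$ is a semimeasure, lower semicomputable relative to $\ch$. Hence $P(\pi)=O(2^{-\K(\pi|\ch)})$. Together these give
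$$\sum_XQ(X)2^{\I(X:\ch)}=O\big(2^{h+\I(\pi:\ch)}\big).$$
By Markov's inequality, the sets with $\I(X:\ch)\lea h+\I(\pi:\ch)$ have $Q$-measure at least $1/2$. One of them has $\rad(X)\geq t$.
\end{proof}

\section{Pruned Samples}

Server will take his centers from a random sample of tokens. He has to control a potential at every token, because Builder can concentrate her later measures on any place where control is lost. The next lemma shows that deleting a small part of the sample gives this control with certainty.

\begin{lmm}\label{lem:prune}
Let $B$ be a positive integer, $\Delta$ a power of two, and $W>0$. Put
$$q=2B+3\log\Delta+8,\qquad\gamma=2^9q^24^B.$$
Let $V$ be a finite set with weights $\mu:V\to[1/\Delta,1]$. Let $S\subseteq V$ contain each $p$ independently with probability $\mu(p)$. For each $y$ in a finite index set, let $w(y)\geq0$ and $A(y),C(y)\subseteq V$. Assume that
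\begin{enumerate}
\item $\mu(A(y))\leq B$ and $|C(y)|\leq\Delta$ for all $y$, and each $p$ lies in $A(y)$ for at most $\Delta$ indices $y$;
\item $\sum_{y:\,v\in A(y)}w(y)\leq W$ and $\sum_{y:\,v\in C(y)}w(y)\leq W$ for all $v\in V$.
\end{enumerate}
Then there is an explicit rule assigning to $S$ a subset $S'$, such that $\Pr[p\in S\setminus S']\leq\mu(p)/32$ for all $p$, and such that for every outcome $S$ and every $v\in V$,
$$\sum_{y:\,v\in C(y)}w(y)2^{|S'\cap A(y)|}\leq\gamma W.$$
\end{lmm}

\begin{proof}
For $U\subseteq V$, define
$$\Phi_v(U)=\sum_{y:\,v\in C(y)}w(y)2^{|U\cap A(y)|},\qquad\Psi_p(U)=\sum_{y:\,p\in A(y)}w(y)2^{|U\cap A(y)|}.$$
We have $\E\,2^{|S\cap A(y)|}=\prod_{p\in A(y)}(1+\mu(p))\leq4^B$. Conditional on a given $p$ being in $S$, this expectation is at most $2\cdot4^B$.

Let $W_1=2^84^BW$. Obtain $S_1$ from $S$ by deleting each $p$ for which $\Psi_p(S)>W_1$, or for which some $y$ with $p\in A(y)$ has $|S\cap A(y)|>q$. By Markov's inequality,
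\begin{equation}\label{eq:first}
\Pr[p\notin S_1\mid p\in S]\leq\frac{2\cdot4^BW}{W_1}+\Delta\cdot2\cdot4^B2^{-q}\leq2^{-6}.
\end{equation}
After this deletion, $|S_1\cap A(y)|\leq q$ for all $y$.

Call $v$ \emph{overloaded} if $\Phi_v(S_1)>\gamma W=2q^2W_1$. We claim that a fixed $v$ is overloaded with probability at most $2^{-q}$. A \emph{term} is a pair $(y,J)$ with $v\in C(y)$ and $J\subseteq A(y)$, and its \emph{value} is $w(y)$. So $\Phi_v(U)$ is the total value of the terms with $J\subseteq U$. Let $Z$ be the sum of $w(y_1)\cdots w(y_q)$ over all sequences of terms $(y_1,J_1),\dots,(y_q,J_q)$ in which $J_1,\dots,J_q$ are pairwise disjoint subsets of $S$. Terms with empty $J$ may repeat. For disjoint sets $J_i$ the events $J_i\subseteq S$ are independent, so
$$\E Z\leq(\E\,\Phi_v(S))^q\leq(4^BW)^q.$$
Suppose that $v$ is overloaded, and choose terms with $J_i\subseteq S_1$ one after another. The sets already chosen cover at most $q^2$ points. For each such point $p$, the terms with $p\in J\subseteq S_1$ have total value at most $\Psi_p(S)\leq W_1$. So at each step the terms still available have total value at least $q^2W_1$. Thus $Z\geq(q^2W_1)^q\geq2^q(4^BW)^q$, and the claim follows from Markov's inequality.

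Obtain $S'$ from $S_1$ by deleting all of $A(y)$ whenever $C(y)$ contains an overloaded point. For a given $p$, at most $\Delta^2$ points $v$ can cause its deletion. So
$$\Pr[p\in S_1\setminus S']\leq\Delta^22^{-q}\leq2^{-8}/\Delta\leq2^{-8}\mu(p).$$
With (\ref{eq:first}), this gives $\Pr[p\in S\setminus S']\leq\mu(p)/32$. If $v$ is not overloaded, then $\Phi_v(S')\leq\Phi_v(S_1)\leq\gamma W$. If $v$ is overloaded, then $S'\cap A(y)=\emptyset$ whenever $v\in C(y)$, so $\Phi_v(S')\leq W$.
\end{proof}

\section{Bunches}

This section proves the upper bound. It is convenient to write its main term as
\begin{equation}\label{eq:F}
z+h+\eta(k,z,h)=\max\big\{z+h,\ \min\{2z+h,\ h+\log k,\ z+\tfrac12(h+\log k)\}\big\}.
\end{equation}

\begin{thr}\label{thr:upper}
Let $X$ be a $(k,l)$ bunch with $k\geq1$, and let $z=l-k$ and $h=\max\{\I(X:\ch),0\}$. Then
$$\rad(X)\leq z+h+\eta(k,z,h)+O(\log(z+h+1)).$$
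\end{thr}

\noindent\textbf{Informal Proof.}
\smallskip

\noindent\textit{We play the list game with $B\approx2^z$, $M\approx2^h$ and $\kappa\approx k$. Server divides time into epochs of $L$ rounds, and calls a neighbor of $y$ old if it was present at the start of the epoch. In each round he samples tokens. Sets with many old neighbors of $y$ are served by listing the sampled tokens directly. An exponential potential keeps the cost to about $B$ per round, plus $\kappa$ once per epoch. The other sets have many recent neighbors of $y$, and are served by counting paths of length two through these neighbors. A neighbor is recent for fewer than $L$ rounds, so this costs about $B^2(L-1)$ in the whole game. The theorem comes from minimizing $BM+\kappa M/L+B^2(L-1)$ over $L$.}

\begin{proof}\mbox{}
\step{1}{We set up a strategy for Server, and split each neighborhood into an old part and a recent part.}
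Let $B$ and $M$ be powers of two, and let $\kappa$ be a power of two or $\infty$. Fix an integer $L\geq1$, with $L>M$ if $\kappa=\infty$. For $n\geq1$, the $n$th \emph{epoch} consists of the rounds $nL,\dots,nL+L-1$ that are played. There are at most $M/L$ epochs. Rounds $i<L$ belong to no epoch.

Consider round $i$, after Builder's move. Write
$$N(y)=N_i(y),\qquad C(y)=N_{L\floor{i/L}}(y),\qquad R(y)=N(y)\setminus C(y).$$
The set $C(y)$ does not change during an epoch. For a token $p=(x,k')$, let $N(p)$ mean $N(x)$. Define
$$A(y)=\{p\in N(y):\mu(N(p)\cap C(y))\geq1/2\}.$$
Let $V=\bigcup_yN(y)$, which is finite. Let $S$ contain each $p\in V$ independently with probability $\mu(p)$.

\step{2}{We define the potential and prune the sample. Each token of $A(y)$ has many neighbors in $C(y)$, so a bound on the potential for $C$ gives one for $A$.}
If $i<L$, all sets $C(y)$ and $A(y)$ are empty, and we put $S'=S$. Suppose that $i\geq L$, so $\kappa$ is finite. Let $\Delta=B2^\kappa$. Every token of $V$ has weight at least $2^{1-\kappa}\geq1/\Delta$, and $|N(y)|\leq\Delta$ by the budget. By symmetry, each token lies in $N(y)$ for at most $\Delta$ strings $y$. So the first assumption of Lemma \ref{lem:prune} holds, with the strings that have $N(y)\neq\emptyset$ as indices.

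Server keeps a number $w(y)$ for each string. It is reset to 1 at the start of each epoch, and is multiplied by $2^{|S'\cap A(y)|}$ at the end of each round. The \emph{potential} is
$$\Phi=\max_v\sum_{y:\,v\in C(y)}w(y).$$
At the start of an epoch, $1\leq\Phi\leq\Delta$. For every $p\in V$,
$$\sum_{y:\,p\in A(y)}w(y)\leq2\sum_yw(y)\mu(N(p)\cap C(y))=2\sum_{v\in N(p)}\mu(v)\sum_{y:\,v\in C(y)}w(y)\leq2B\Phi.$$
So Lemma \ref{lem:prune} applies with $W=2B\Phi$, and we take $S'$ from it. Whatever $S$ is, the round multiplies $\Phi$ by at most $2B\gamma$, where $\log(2B\gamma)=O(B+\log\kappa)$.

\step{3}{Server finds a sample that suits at least half of the sets, as measured by $Q_i$.}
Call a token $v$ \emph{heavy} if $|S\cap N(v)|>128B$, and \emph{light} otherwise. Say that $S$ \emph{suits} an announced set $Y$ if $S'$ meets $\hat Y$ and the heavy tokens of $\hat Y$ have weight at most $1/4$.

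Fix $Y$ and use (\ref{eq:hat}). The sample $S$ misses $\hat Y$ with probability at most $e^{-\mu(\hat Y)}<3/8$. Some token of $\hat Y$ lies in $S\setminus S'$ with probability at most $2/32$. Each token is heavy with probability at most $1/128$. So the heavy tokens of $\hat Y$ have expected weight at most $1/64$, and their weight exceeds $1/4$ with probability at most $1/16$. Thus $S$ suits $Y$ with probability at least $1/2$. By averaging, some outcome $S$ suits a family of sets of $Q_i$-measure at least $1/2$. Server finds the first such $S$ by finite search.

\step{4}{Server extends the lists by two rules, which together complete the round.}
To the list of $y$, Server adds the string component of
\begin{enumerate}
\item[(a)] each token in $S'\cap A(y)$;
\item[(b)] each token $p\in S$ with $\mu\{v\in R(y):v\text{ is light and }p\in N(v)\}\geq1/4$.
\end{enumerate}
Suppose that $S$ suits $Y$. Take $p\in S'\cap\hat Y$, and let $y\in Y$. If $\mu(\hat Y\cap C(y))\geq1/2$, then $p\in A(y)$, because $p\in N(y)$ and $\hat Y\subseteq N(p)$. So rule (a) applies. Otherwise $\mu(\hat Y\cap R(y))>1/2$. The light tokens $v$ of $\hat Y\cap R(y)$ then have weight more than $1/4$, and each has $p\in\hat Y\subseteq N(v)$. So rule (b) applies. Hence the string component of $p$ is a center of $Y$, and the round is completed.

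\step{5}{We count the entries made by each rule.}
Consider an epoch with $n$ rounds. If $C(y)$ is empty, so is $A(y)$. Otherwise $w(y)\leq\Phi\leq\Delta(2B\gamma)^n$ at the end of the epoch. So rule (a) adds at most $\log\Delta+n\log(2B\gamma)$ entries to the list of $y$ during the epoch. In the whole game it adds
\begin{equation}\label{eq:a}
O\big(\kappa M/L+M(B+\log\kappa)\big)
\end{equation}
entries, and it adds none if $L>M$.

In one round, the number of entries added by rule (b) is at most
$$4\sum_{v\in R(y),\ v\text{ light}}\mu(v)\,|S\cap N(v)|\leq512B\mu(R(y)).$$
A token that enters $N(y)$ in round $i_0$ belongs to $C(y)$ from the first multiple of $L$ that is at least $i_0$. So it lies in $R(y)$ in at most $L-1$ rounds. By the budget, the sum of $\mu(R(y))$ over all rounds is at most $B(L-1)$. In the whole game, the number of entries added by rule (b) is therefore at most
\begin{equation}\label{eq:b}
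512B^2(L-1).
\end{equation}

\step{6}{We choose the length of the epochs.}
If $\kappa=\infty$, take $L=M+1$. The lists then have size at most
\begin{equation}\label{eq:Tinf}
T=512B^2M.
\end{equation}
If $\kappa$ is finite, take $L=\ceil{\sqrt{\kappa M}/B}$. When $\sqrt{\kappa M}\leq B$, we have $L=1$ and $\kappa M\leq B\sqrt{\kappa M}$. Otherwise both $\kappa M/L$ and $B^2(L-1)$ are at most $B\sqrt{\kappa M}\leq\kappa M$. In either case, (\ref{eq:a}) and (\ref{eq:b}) bound the size of the lists by
\begin{equation}\label{eq:Tfin}
T=O\big(M(B+\log\kappa)+\min\{\kappa M,\ B\sqrt{\kappa M}\}\big).
\end{equation}
The strategy and $T$ are computable from $B$, $M$ and $\kappa$.

\step{7}{Lemma \ref{lem:server} transfers these bounds to the bunch $X$.}
Let $\varepsilon=\log(z+h+1)\geq1$, and let $j=h+\ceil{c\varepsilon}$ for a constant $c$. Put $B=2^{z+2}$ and $M=2^{j+1}$. Put $\kappa=\infty$ if $\log k\geq2z+h$, and $\kappa=2^{\ceil{\log k}}$ otherwise. In the second case $\log\kappa\leq2z+h$. So in both cases $\pi=\langle z,j,\kappa\rangle$ has $\K(\pi)=O(\varepsilon+\log(c+2))$, with a hidden constant independent of $c$. Fix $c$ large enough that the second alternative of Lemma \ref{lem:server} would give $\I(X:\ch)>h$. Then the first alternative holds, and
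$$\rad(X)\leq\log T+O(\varepsilon).$$
If $\log k\geq2z+h$, then $\eta=z$, and (\ref{eq:Tinf}) gives $\log T=2z+h+O(\varepsilon)$. If $\log k<2z+h$, then (\ref{eq:Tfin}) gives
$$\log T\leq\max\big\{z+h,\ \min\{h+\log k,\ z+\tfrac12(h+\log k)\}\big\}+O(\varepsilon).$$
Here $z+\frac12(h+\log k)<2z+h$, so the maximum equals (\ref{eq:F}).
\end{proof}

\section{Extremal Bunches}

This section shows that the main term of Theorem \ref{thr:upper} is attained when $h\leq k$ and $k$ has little information with $\ch$.

\begin{thr}\label{thr:lower}
For all integers $k\geq3$, $z\geq1$ and $0\leq h\leq k$, there is a $(k,k+z+O(1))$ bunch $X$ with
\begin{align*}
\I(X:\ch)&\leq h+\I(k:\ch)+O(\log(z+h+1)),\\
\rad(X)&\geq z+h+\eta(k,z,h)-\log z-11.
\end{align*}
\end{thr}

\noindent\textbf{Informal Proof.}
\smallskip

\noindent\textit{Let $D=2^z$. If Builder announces random subsets of density $1/D$ in a block of about $D2^k$ strings, Server needs about $D$ new centers in each round. This accounts for $z+h$. To get more, Builder puts extra strings, called runners, into the sets. A runner is adjacent to only a $2/D$ fraction of a block, so it can afford about $D$ blocks. If it has guessed the right fraction, it must still list about $D$ centers of the block per round. A set has room for $2^{\Omega(k)}$ runners, so Builder can try all guesses of $\Omega(k)$ bits at once. When these bits are used up, she collects the successful runners from many parallel copies and repeats the construction with new blocks.}

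\begin{proof}
We give two strategies for Builder in $\Gamma(2^{z+2},2^h,k)$. Both announce only sets with $\#X=k$. The budget then says that the announced sets containing a given string cover at most $2^{k+z+1}$ strings.

\step{1}{The first strategy defeats lists of size less than $2^t$, where $t=z+h-5$.}
Fix a set $V$ of $2^{k+z}$ strings, and let $n=2^k$. Call $x\in V$ \emph{popular} if it is in the lists of at least $|V|/4$ members of $V$. While the lists have size less than $2^t$, the number of popular strings is less than $2^{t+2}=2^{z+h-3}\leq|V|/8$. Let $V_i$ be the set of members of $V$ that are unpopular at the start of round $i$, so $|V_i|\geq|V|/2\geq n$. Builder plays the uniform measure on the $n$-element subsets $X$ of $V_i$. This respects the budget.

Suppose that Server completes the round. A string $x\in V_i$ that is still unpopular is in the lists of fewer than half of the members of $V_i$. So, conditional on $x\in X$, it is a center of $X$ with probability at most $2^{1-n}$. Summing over $x$, the set $X$ has an unpopular center with probability at most $n2^{1-n}\leq1/4$, as $n\geq8$. Hence $X$ contains a newly popular string with probability at least $1/4$. Each string lies in $X$ with probability at most $2^{1-z}$, so at least $2^{z-3}$ strings have become popular. After $2^h$ completed rounds there would be at least $2^{z+h-3}$ popular strings, which is impossible.

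\step{2}{We fix the parameters of the second strategy. It has $s$ epochs of $m$ rounds, and a runner uses $d$ blocks in each epoch.}
Let $z\geq4$ and $D=2^z$. Let $d,m,s\geq1$ be powers of two with
\begin{equation}\label{eq:par}
ms=2^h,\qquad ds\leq D,\qquad16zDdm\leq k.
\end{equation}
We will defeat lists of size less than $T=Ddms/64$. In steps 3 to 7, assume for a contradiction that Server completes every round with such lists.

Let $r=Dm$ and $G=[r]\times[D]$. A \emph{word} is an element $a$ of $[D]^r$, which we identify with the subset $\{(u,a_u):u\in[r]\}$ of $G$. A \emph{profile} is a tuple $(E_1,\dots,E_d)$ of $2r$-element subsets of $G$. The number of profiles is
$$P=\binom{rD}{2r}^d\leq(eD/2)^{2rd}\leq D^{4rd}\leq2^{k/4}.$$
By (\ref{eq:par}), we have $16\leq r\leq k$, $T\leq r^2$ and $k\geq1024$. So $b=3\cdot2^{k-2}/r$ is an integer, and
\begin{equation}\label{eq:room}
PT\leq k^22^{k/4}<2^{k-2}/k\leq b\leq2^{k-2}.
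\end{equation}

\step{3}{We describe an epoch and check that Builder's moves are legal.}
Epoch $n$, for $n=0,\dots,s-1$, starts with $(8P)^{s-n}$ strings called \emph{runners}. Builder divides them into \emph{pools} of size $P$. In each pool she assigns every profile to exactly one runner. Write $(E_1(y),\dots,E_d(y))$ for the profile of $y$. Each pool gets $d$ \emph{blocks} of its own. A block consists of \emph{cells} indexed by $G$, and each cell consists of $b$ strings. All cells are disjoint, and their strings have not been used by Builder before.

In each of the $m$ rounds, for every pool $Y$, every $j\in[d]$ and every word $a$, Builder forms the set $X(Y,j,a)$ consisting of
\begin{enumerate}
\item the strings in the cells $g\in a$ of the $j$th block of $Y$, except those that are already in the list of some runner of $Y$ at the start of the round;
\item the runners $y\in Y$ with $a\subseteq E_j(y)$.
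\end{enumerate}
She plays the distribution of $X(Y,j,a)$ for a uniformly random triple $(Y,j,a)$. At the end of the epoch she keeps $(8P)^{s-n-1}$ runners whose lists have grown by at least $Ddm/64$ during the epoch. Step 7 shows that there are enough of them.

By (\ref{eq:room}), each set has size between $3\cdot2^{k-2}-PT>2^{k-1}$ and $3\cdot2^{k-2}+P\leq2^k$. The sets containing a given string of a block cover at most $rDb+P\leq2^{k+z}$ strings. The sets containing a given runner cover at most $s(2rdb+P)\leq2sd2^k\leq2^{k+z+1}$ strings in the whole game. So the moves are legal.

\step{4}{Runners are centers of only a few sets.}
Fix a completed round and a block. By (\ref{eq:room}), every cell has a string that was not excluded in this round. Mark one such string in each of the cells $(1,1),\dots,(1,D)$. Every set formed from the block contains a marked string, so its centers are in the list of that string. Thus at most $DT$ runners are centers of sets formed from this block.

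The number of words contained in a $2r$-element subset of $G$ is a product of $r$ numbers with sum $2r$, so it is at most $2^r$. Hence the fraction of words whose set has a runner as a center is at most
$$DT(2/D)^r\leq r^38^{-r}\leq1/8.$$
Call a word \emph{active}, for this round and block, if its set has a center that is not a runner. For each active word $a$, fix one such center. It lies in the cell $(u(a),a_{u(a)})$ for some $u(a)\in[r]$. Since the round was completed, the word $a$ is active for at least $3/8$ of all triples $(Y,j,a)$.

\step{5}{Near most active words there are many different centers.}
Fix a round and a block again. Call a word $a$ \emph{rich} if the active words within Hamming distance 2 of $a$ have their fixed centers in at least $D/8$ different cells. Call a word \emph{poor} if it is active and not rich.

Count the pairs $(a,a')$ in which $a$ is poor and $a'$ agrees with $a$ outside the coordinate $u(a)$. Each poor word $a$ is in exactly $D$ pairs. Now fix $a'$. A word $a$ paired with $a'$ is determined by the cell $(u(a),a_{u(a)})$. So the words paired with $a'$ have their centers in different cells. They are also within distance 2 of one another, and none of them is rich. Hence there are fewer than $D/8$ of them. It follows that at most $D^r/8$ words are poor. With step 4, in each round the word $a$ is rich for at least $1/4$ of all triples $(Y,j,a)$.

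\step{6}{A pool with many rich words has a runner whose list grows by $Ddm/64$ during the epoch.}
For a pool $Y$, let $\rho(Y)$ be the probability that $a$ is rich when a round of the epoch, a block of $Y$ and a word $a$ are chosen uniformly. Suppose that $\rho(Y)\geq1/8$. For each $j\in[d]$, choose a word $a^j$ that is rich for block $j$ in as many rounds as possible. Then there are at least $dm/8$ pairs $(i,j)$ such that $a^j$ is rich for block $j$ in round $i$. For each such pair, select $D/8$ words within distance 2 of $a^j$ that are active for this round and block and have their centers in different cells.

For a fixed $j$, the union of $a^j$ and all words selected for block $j$ has at most $r+2mD/8\leq2r$ elements. Since every profile occurs in the pool, there is a runner $y\in Y$ such that $E_j(y)$ contains this union for every $j$. This runner belongs to the sets of all the selected words, so its list contains their centers.

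Centers selected in the same round are distinct, since they lie in different cells. By the definition of $X(Y,j,a)$, none of them was in the list of $y$ at the start of that round. So the list of $y$ grows by at least $(dm/8)(D/8)$ during the epoch.

\step{7}{Enough runners survive each epoch, and the last one has too long a list.}
By step 5, the average of $\rho(Y)$ over all pools is at least $1/4$. So at least $1/8$ of the pools have $\rho(Y)\geq1/8$. By step 6, at least $(8P)^{s-n}/(8P)$ runners qualify at the end of epoch $n$, as step 3 requires. Builder finds them by inspecting the lists. After $s$ epochs, which take $ms=2^h$ rounds, one runner remains. Its list has size at least $sDdm/64=T$. This is the desired contradiction.

\step{8}{We choose between the two strategies and apply Lemma \ref{lem:builder}.}
Let $\lambda=\log k-\log(16z)$ and
$$\delta=\big\lfloor\min\{z,\ \lambda-z,\ (\lambda-h)/2\}\big\rfloor.$$
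If $z<4$ or $\delta<0$, then $\eta(k,z,h)\leq\log(16z)$. In this case we use the first strategy, with $t=z+h-5$.

Otherwise put $d=2^\delta$, $s=2^{\min\{h,z-\delta\}}$ and $m=2^h/s$. Then $ds\leq D$, and
$$\log(Ddm)=\max\{z+\delta,\ h+2\delta\}\leq\lambda.$$
So (\ref{eq:par}) holds. We use the second strategy, with $t=\log T=z+h+\delta-6$. In this case $\eta(k,z,h)\leq\delta+1+\log(16z)$.

In both cases $t\geq z+h+\eta(k,z,h)-\log z-11$, and the strategy and $t$ are computable from $\pi=\langle k,z,h\rangle$. Lemma \ref{lem:builder} gives a $(k,k+z+O(1))$ bunch $X$ with $\rad(X)\geq t$ and $\I(X:\ch)\lea h+\I(\pi:\ch)$. Finally, $\K(\pi)\lea\K(k)+\K(z,h)$ and $\K(\pi|\ch)\gea\K(k|\ch)$. So $\I(\pi:\ch)\leq\I(k:\ch)+O(\log(z+h+1))$.
\end{proof}

\section{Discussion}

When $h\leq k$ and $\I(k:\ch)$ is negligible, Theorems \ref{thr:upper} and \ref{thr:lower} determine the largest radius of a bunch in terms of $k$, $z$ and $h$, up to logarithmic terms. We have not tried to find the best logarithmic term. We also have not determined whether the upper bound can be lowered for those $k$ whose own information with $\ch$ accounts for most of $h$.

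Our results concern the maximum of $\K(x|y)$ over $y\in X$, and leave the batch theorem of \cite{Eps19}, which concerns the average, unchanged. They do account for the gap between Epstein's two bounds. In the proof of Theorem \ref{thr:lower} the extra term $\eta$ is forced by the runners, which make up at most a $2^{1-3k/4}$ fraction of each announced set. Theorem \ref{thr:upper} shows that the bound for the average also holds for the maximum in every bunch with $\max\{z,h\}\geq\log k$.

\end{document}
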